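\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\Vert #1\Vert}

\title{On the Nonexistence of a Central Flow for Mini-Batch SGD,\\ and the Jump Process That Replaces It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-batch training of neural networks oscillates at the edge of stability, yet its time-averaged trajectory is well predicted by a deterministic curve, the central flow of Cohen et al. They left open what the analogue is for stochastic gradient descent (SGD). Even the location of the edge is disputed for SGD, with mean-square stability and almost-sure stability as the two standard candidates.

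We address both questions for a fixed learning rate and batch size, in the sharp-valley limit in which the central flow of gradient descent is derived. The loss is an interpolating loss plus $\eps$ times a regularizer, the dimension is arbitrary, and we assume explicit nondegeneracy conditions. We prove that neither candidate is the edge. SGD follows gradient flow until the \emph{first absolute moment} of its linearization becomes unstable, and loss spikes whose height does not vanish with $\eps$ start exactly there. Label noise of size $\eps^{1/\kappa}$, with $1\le\kappa<2$, moves the edge to the $\kappa$-th moment. Past the edge there is no central flow: the time-averaged trajectory remains random as $\eps\to0$. We identify its local scaling limit, a constrained motion in which the constraint force is a time-changed $(\kappa/2)$-stable L\'evy process.
\end{abstract}

\section{Introduction}

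Gradient descent on neural networks usually runs in a regime that classical theory excludes. With learning rate $\eta$, the largest Hessian eigenvalue, called the sharpness, rises to $2/\eta$ and stays there while the iterates oscillate. This is the \emph{edge of stability} \cite{Cohen21}. Damian, Nichani and Lee \cite{Damian23} showed that the oscillations lower the sharpness through the third derivative of the loss. Cohen et al.\ \cite{Cohen25} turned this mechanism into a predictive model, the \emph{central flow}. It is gradient flow constrained to the region of sharpness at most $2/\eta$, with the covariance of the oscillations as Lagrange multiplier. Berthier \cite{Berthier26} identified a regime in which this flow arises as a limit. The loss is $F+\eps g$, where $F$ is minimized on a manifold (the valley), the learning rate is fixed, and $\eps\to0$.

In practice networks are trained with mini-batches, and Cohen et al.\ \cite[Section 2]{Cohen25} pose the development of an analogue of the central flow for stochastic optimization as an open question. Such an analogue first needs a constraint set, and there are two standard candidates. One is the set where linearized SGD is stable in mean square \cite{Wu18,Ma21,Mulayoff24}. The other is the larger set where its Lyapunov exponent is negative \cite{Ziyin23,Chemnitz25}. It must also account for the repeated loss spikes, or \emph{catapults}, seen in experiments \cite{Lewkowycz20,Zhu24,Andreyev24}. We therefore ask:
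\begin{center}
\textit{Where is the edge of stability of mini-batch SGD,\\ and does its time-averaged trajectory follow a deterministic flow there?}
\end{center}

We answer this question in the sharp-valley regime with a fixed batch size. The edge lies strictly between the two candidates. For an interpolating model with a small regularizer, it is where the first absolute moment of the linearized iterates stops contracting. From that point on, no deterministic curve approximates the time-averaged iterates, even if the curve may depend on $\eps$. The reason is that small oscillations, which enforce the constraint for gradient descent, provably cannot do so for SGD. The constraint is enforced by rare large catapults, and their effects do not average out.

We also determine what takes the place of the central flow near the point where SGD meets the edge. SGD drifts to the edge, is thrown back by a random amount, and drifts to the edge again. The throws come from a stable L\'evy process, and the distance to the edge has an explicit law.

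\subsection{Related work}

Central flows for full-batch methods are derived heuristically in \cite{Cohen25} and perturbatively in \cite{Berthier26}, and averaging principles for them are studied in \cite{Averaging26}. Other deterministic models are proposed in \cite{Regis26,Marion26}. For SGD, Li, Wang and Arora \cite{Li22} obtain a limit along a manifold of minimizers as $\eta\to0$, a regime in which the edge is never reached. Liao et al.\ \cite{Liao26} add gradient noise to the model of \cite{Damian23} and predict a shift of the equilibrium sharpness. Andreyev and Beneventano \cite{Andreyev24} find empirically that an average mini-batch curvature settles near $2/\eta$.

Two works are closest to ours. Chemnitz and Engel \cite{Chemnitz25} prove that the sign of the Lyapunov exponent decides which interpolating minima SGD can converge to. In our notation this is the case $\eps=0$, and we show that a vanishing drift changes the relevant threshold. Gess and Heydecker \cite{Gess26} estimate the probability of a spike in a shallow network and show that it can be polynomially small in the width. Neither work describes a trajectory that is driven into the edge.

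Our tools have a long history. Power-law tails of random affine recursions are due to Kesten \cite{Kesten73}, were developed in \cite{Goldie91,GLP16}, and were applied to SGD in \cite{Gurbuz21,Hodgkinson21}. Stable limits for sums along such recursions go back to \cite{KKS75}. Homogeneous Lyapunov functions were used to study escape from an invariant set by Baxendale and Stroock \cite{Baxendale88}, and bursting near such a set is known in physics as on-off intermittency \cite{Platt93}. The invariant norms we use are those of Protasov \cite{Protasov97}. What we add is the analysis of the feedback, in which the bursts move the parameter that governs their own frequency.

\section{Assumptions and Results}

We write $|\cdot|$ for the Euclidean norm and the associated operator norm.

\subsection{The Interpolating Sharp-Valley Model}

Mini-batches are indexed by a finite set. The indices $i_0,i_1,\dots$ are i.i.d., index $i$ has probability $p_i>0$, and $\E_i$ denotes the average over one index. Let $F_i\ge0$, $f_i$ and $g$ be smooth functions on $\R^d$ with $\E_if_i=0$. All the $F_i$ vanish on a smooth embedded submanifold $\Gamma$ of codimension $m\geq1$, and the Hessian of $F:=\E_iF_i$ is positive definite on the normal spaces of $\Gamma$. Fix $\eta>0$ and $\kappa\in[1,2)$. We study
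\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\eta\nabla\big(F_{i_t}+\eps g+\sigma f_{i_t}\big)(w_t),\qquad \sigma:=\eps^{1/\kappa},
\end{equation}
as $\eps\to0$. The basic case is $\kappa=1$ and $f_i=0$, an interpolating model with a small regularizer. The terms $\sigma f_i$ allow for label noise. Note that $\eps\le\sigma$ and $\sigma^2=o(\eps)$.

Let $P(\theta)$ be the orthogonal projection onto the tangent space at $\theta\in\Gamma$, and put $u(\theta):=-\eta P(\theta)\nabla g(\theta)$. Let $\bar\theta:[0,\tau_1]\to\Gamma$ solve the gradient flow $\bar\theta'=u(\bar\theta)$. We assume that $w_0\to\bar\theta(0)$ as $\eps\to0$. Near the arc traced by $\bar\theta$, fix a smooth orthonormal frame $U(\theta)\in\R^{d\times m}$ of the normal spaces, and define
\[
H_i:=U^\top\nabla^2F_i\,U,\qquad M_i:=I-\eta H_i,\qquad
b_i:=\begin{cases}U^\top\nabla(g+f_i)&\text{if }\kappa=1,\\ U^\top\nabla f_i&\text{if }\kappa>1.\end{cases}
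\]
For frozen $\theta$ let $W_n:=M_{i_{n-1}}(\theta)\cdots M_{i_0}(\theta)$. The growth rate of the $p$-th moment is
\[
\rho_p(\theta):=\lim_{n\to\infty}\big(\E|W_n|^p\big)^{1/(np)}=\inf_{n\ge1}\big(\E|W_n|^p\big)^{1/(np)}.
\]
Mean-square stability means $\rho_2<1$. Almost-sure stability means that the Lyapunov exponent $\lim_n n^{-1}\E\log|W_n|$ is negative.

\begin{assumption}\label{ass:edge}
There is $\tau_*\in(0,\tau_1)$ such that, with $\theta_*:=\bar\theta(\tau_*)$:
\begin{enumerate}
\item $\rho_\kappa(\bar\theta(\tau))<1$ for $\tau<\tau_*$, and $\rho_\kappa(\bar\theta(\tau))>1$ for $\tau>\tau_*$;
\item the matrices $M_i(\theta_*)$ are irreducible (their only common invariant subspaces are $\{0\}$ and $\R^m$), and they are not all orthogonal;
\item no $z\in\R^m$ satisfies $H_i(\theta_*)z+b_i(\theta_*)=0$ for all $i$.
\end{enumerate}
\end{assumption}

Item 1 is progressive sharpening: the flow leads from stable to unstable minima. Item 2 says that the mini-batches differ and couple the normal directions. Item 3 says that the small terms in \eqref{eq:sgd} do more than shift the valley to a new common minimum. Lemma \ref{lem:verify} below interprets these conditions for least squares.

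\paragraph{Connection with gradient descent:} with a single batch all the $\rho_p$ coincide, and all notions of stability give the threshold $2/\eta$. Item 2 excludes this case, since irreducibility would force $m=1$ and $M=-1$.

\subsection{Location of the Edge and Limit Theorem}

\begin{theorem}[location of the edge]\label{thm:edge}
Under Assumption \ref{ass:edge} the following hold.
\begin{enumerate}
\item For every $\tau<\tau_*$, $\max_{t\le\tau/\eps}|w_t-\bar\theta(\eps t)|\to0$ in probability as $\eps\to0$.
\item For every $\tau\in(\tau_*,\tau_1]$ there is $C$ such that for all $a>0$,
\[
\liminf_{\eps\to0}\ \Pr\Big(\max_{t\le\tau/\eps}F(w_t)\ge a\Big)\ge1-Ca.
\]
\item On a neighborhood of $\theta_*$ in $\Gamma$, $\rho_2>1$ and the Lyapunov exponent is negative.
\end{enumerate}
\end{theorem}

Thus SGD travels through mean-square unstable minima for order $1/\eps$ steps with vanishing loss, and it catapults at minima that are still almost surely stable. The intuition is as follows. If $\rho_p=1$, a disturbance of size $\sigma$ grows to size one with probability about $\sigma^p$. This happens within $1/\eps=\sigma^{-\kappa}$ steps when $p<\kappa$.

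If $m=1$ and $\eta H_i\ge1$ for all $i$, then $\rho_1=\eta\E_iH_i-1$. The edge for $\kappa=1$ is then exactly where the mean mini-batch curvature equals $2/\eta$, in line with the measurements of \cite{Andreyev24}. We do not claim this identity for $m>1$.

To describe the motion after $\tau_*$, we define the displacement caused by one idealized catapult. Evaluate $M_i$, $P$ and $U$ at $\theta_*$, and put $u_*:=u(\theta_*)$. For $x\in\R^m$ let $y_t:=W_tx$ and
\[
\Phi_i(x):=-\tfrac\eta2P\,\nabla^3F_i(\theta_*)[Ux,Ux],\qquad D(x):=\sum_{t\ge0}\Phi_{i_t}(y_t).
\]
The series converges almost surely because the Lyapunov exponent is negative.

\begin{assumption}\label{ass:jump}
The following hold at $\theta_*$.
\begin{enumerate}
\item There is a tangent vector $\nu$ with $\ip{\nu}{u_*}=-1$ and the following property. For every $c>0$ and all $\theta\in\Gamma\setminus\{\theta_*\}$ close enough to $\theta_*$, we have $\rho_\kappa(\theta)<1$ if $\ip{\nu}{\theta-\theta_*}\ge c|\theta-\theta_*|$, and $\rho_\kappa(\theta)>1$ if $\ip{\nu}{\theta-\theta_*}\le-c|\theta-\theta_*|$.
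\item The $M_i$ are invertible. If $m=1$, the numbers $\log|M_i|$ generate a dense subgroup of $\R$. If $m\ge2$, no finite union of proper nonzero subspaces is invariant under all the $M_i$, and some product of the $M_i$ is proximal (it has an algebraically simple eigenvalue of strictly largest modulus).
\item For every $x\ne0$, the random variable $\ip{\nu}{D(x)}$ is unbounded above.
\end{enumerate}
\end{assumption}

Item 1 says that the edge has a tangent plane, with inward normal $\nu$, which the flow crosses transversally. It holds if $\rho_\kappa$ is differentiable at $\theta_*$ with positive derivative along $u_*$, and it is automatic if $\Gamma$ is a curve. Item 2 is the standard nondegeneracy condition for products of random matrices. Item 3 is a weak form of self-stabilization: some catapults, though not necessarily all, push towards the stable side.

A \emph{time average} $\bar w(\tau)$ is any convex combination of the iterates $w_t$ with $|\eps t-\tau|\le\omega_\eps$, where $\omega_\eps\to0$. A single iterate is allowed, as is a window of any length $o(1/\eps)$.

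\begin{theorem}[the motion past the edge]\label{thm:jump}
Suppose Assumptions \ref{ass:edge} and \ref{ass:jump} hold, and fix a unit vector $v\in\R^m$. As $r\to0$, the sum of $\lfloor r^{-\kappa}\rfloor$ independent copies of $D(rv)$ converges in law to $Z_1$, where $(Z_\ell)_{\ell\ge0}$ is a strictly $(\kappa/2)$-stable L\'evy process with $\pi_+:=\Pr(\ip{\nu}{Z_1}>0)>0$. For $s>0$ define
\[
\ell(s):=\inf\{\ell:\ip{\nu}{Z_\ell}>s\},\qquad \Theta(s):=s\,u_*+Z_{\ell(s)}.
\]
Then the following hold for every time average $\bar w$.
\begin{enumerate}
\item The finite-dimensional laws of $\big(\delta^{-1}(\bar w(\tau_*+\delta s)-\theta_*)\big)_{s>0}$ converge to those of $\Theta$ as $\eps\to0$ and then $\delta\to0$. That is, $\lim_{\delta\to0}\limsup_{\eps\to0}$ of their Prokhorov distance is zero.
\item The normalized margin $\ip{\nu}{\Theta(s)}/s$ has density
\[
\frac{\sin\pi\beta}{\pi}\cdot\frac{1}{z^{\beta}(1+z)}\quad\text{on }z>0,\qquad\beta:=\frac{\kappa\pi_+}2.
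\]
\item There is no central flow: there are $c,\delta_0>0$ such that for every $\delta\in(0,\delta_0)$,
\[
\liminf_{\eps\to0}\ \inf_{w\in\R^d}\Pr\big(|\bar w(\tau_*+\delta)-w|>c\delta\big)\ge\tfrac12.
\]
\end{enumerate}
\end{theorem}

Like the central flow, $\Theta$ consists of a free motion $su_*$ and a force that acts only when the margin reaches zero. Here the force is random and acts by jumps, so at any given time $\Theta$ is almost surely strictly inside the stable region. The choice of $v$ only rescales the time of $Z$ and does not affect the law of $\Theta$.

\subsubsection{Verifying the assumptions}

\begin{lemma}\label{lem:verify}
(a) Let $e_1(w),\dots,e_m(w)$ be the residuals of a smooth model on $m$ examples, with linearly independent gradients on $\Gamma=\{e_1=\dots=e_m=0\}$. Let the mini-batch $S$ be a uniformly random subset of size $k<m$, and let $F_S=\frac1{2k}\sum_{j\in S}e_j^2$, $f_S=0$ and $\kappa=1$. The $M_S(\theta_*)$ are irreducible if the graph of nonzero entries of the kernel matrix $(\ip{\nabla e_j}{\nabla e_l})_{j,l}$ at $\theta_*$ is connected. Item 3 of Assumption \ref{ass:edge} holds if $\nabla g(\theta_*)$ is not tangent to $\Gamma$.

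(b) Under Assumption \ref{ass:edge}, item 3 of Assumption \ref{ass:jump} holds if the quadratic forms $\ip{\nu}{\Phi_i(\cdot)}$ are all positive semidefinite and not all zero.
\end{lemma}

For weight decay, $g=|w|^2/2$, the non-tangency condition follows from Euler's identity whenever the model is homogeneous of positive degree and some label is nonzero. Section \ref{sec:example} gives an example that satisfies all the assumptions.

\section{Analysis}

The proofs have three parts.
\begin{enumerate}
\item Where $\rho_\kappa<1$, the total energy of the oscillations over $1/\eps$ steps vanishes. Where $\rho_\kappa>1$, it cannot stay bounded.
\item Since $\rho_2>1$ at the edge, the energy accumulated before the oscillations first reach size $r$ is only $O(r^2)$. So small oscillations cannot hold SGD back.
\item The displacement of a catapult has a power-law tail of index $\kappa/2$, whose shape does not depend on the starting direction. Successive catapults therefore add up to a stable process, and part 1 determines when they occur.
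\end{enumerate}

Near the arc we write $w=\theta+U(\theta)x$, where $\theta\in\Gamma$ is the nearest point and $x\in\R^m$. Fix a compact neighborhood $\cK$ of the arc in $\Gamma$. The \emph{tube} is the set $\{\theta\in\cK,\ |x|\le r_0\}$, with $r_0$ so small that for small $\eps$ one step from the tube stays in the range of these coordinates. Let $(\theta_t,x_t)$ be the coordinates of $w_t$, and let
\[
S_{s,t}:=\sum_{s\le j<t}|x_j|^2
\]
be the energy. We write $\Phi_i(\theta,x)$ for $\Phi_i(x)$ with $\theta_*$ replaced by $\theta$. Constants $c,C>0$ do not depend on $\eps$ and may change from line to line. The terms $o(1)$ and $o_P(1)$ refer to $\eps\to0$ and are uniform in the starting point, so the lemmas may be applied at stopping times. By $\cB_*$ we denote a small fixed open ball around $\theta_*$ inside the tube.

\begin{lemma}\label{lem:step}
If $w_t$ is in the tube, then
\begin{equation}\label{eq:x}
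x_{t+1}=M_{i_t}(\theta_t)x_t-\eta\sigma b_{i_t}(\theta_t)+O(|x_t|^2)+o(\sigma).
\end{equation}
Simultaneously for all $s\le t\le\tau_1/\eps$ such that $w_0,\dots,w_{t-1}$ are in the tube,
\begin{align}
\theta_t-\theta_s&=\sum_{s\le j<t}\Big(\eps u(\theta_j)+\Phi_{i_j}(\theta_j,x_j)+O(|x_j|^3)\Big)+o(1)S_{s,t}+o_P(1),\label{eq:theta}\\
|\theta_t-\theta_s|&\le C\big(\eps(t-s)+S_{s,t}\big)+o_P(1).\label{eq:move}
\end{align}
If $w_0\to\bar\theta(0)$, then for the same $t$,
\begin{equation}\label{eq:track}
|\theta_t-\bar\theta(\eps t)|\le CS_{0,t}+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Since $\nabla F_i=0$ on $\Gamma$, the Hessian $\nabla^2F_i(\theta)$ annihilates the tangent space and preserves the normal space. By Taylor's theorem, one step from $\theta+Ux$ leads to $\theta+UM_ix+\xi$, where
\[
\xi=-\eta\Big(\tfrac12\nabla^3F_i(\theta)[Ux,Ux]+\eps\nabla g(\theta)+\sigma\nabla f_i(\theta)\Big)+O(|x|^3+\sigma|x|).
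\]
The point $\theta+UM_ix$ has coordinates $(\theta,M_ix)$, and the derivative of the coordinate map there is $(P,U^\top)+O(|x|)$. Since $|\xi|=O(|x|^2+\sigma)$, the new coordinates are
\[
(\theta+P\xi,\ M_ix+U^\top\xi)+O(|x|^3+\sigma|x|+\sigma^2).
\]
This gives \eqref{eq:x}.

Now sum the first coordinate. The terms $\sigma P\nabla f_{i_j}(\theta_j)$ are martingale differences of total variance $O(\sigma^2/\eps)=o(1)$, so their partial sums are $o_P(1)$ by Doob's inequality. Also $\sigma|x_j|\le(\sigma/\sqrt\eps)(|x_j|^2+\eps)$. This gives \eqref{eq:theta} and hence \eqref{eq:move}. Since $u$ is Lipschitz on $\cK$, Gr\"onwall's inequality gives \eqref{eq:track}.
\end{proof}

The next lemma is due to Protasov \cite{Protasov97}. We include the short proof.

\begin{lemma}\label{lem:norm}
Fix $\theta$ and $p\ge1$. For each $\lambda>\rho_p(\theta)$ there is a norm with $\E_i\nrm{M_ix}^p\le\lambda^p\nrm{x}^p$. If the $M_i(\theta)$ are irreducible, there is an \emph{invariant norm}, which satisfies $\E_i\nrm{M_ix}^p=\rho_p(\theta)^p\nrm{x}^p$, and $\rho_p$ is continuous at $\theta$.
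\end{lemma}

\begin{proof}
The norm defined by $\nrm{x}_\lambda^p:=\sum_{n\ge0}\lambda^{-np}\E|W_nx|^p$ satisfies
\[
\E_i\nrm{M_ix}_\lambda^p=\lambda^p\big(\nrm{x}_\lambda^p-|x|^p\big).
\]
This proves the first claim. If $\rho_p=0$, the symmetric matrices $M_i$ vanish and any norm is invariant. Otherwise $\E|W_n|^p\ge\rho_p^{np}$ shows that $c_\lambda:=\max_{|x|=1}\nrm{x}_\lambda\to\infty$ as $\lambda\downarrow\rho_p$. A subsequential limit of $\nrm{\cdot}_\lambda/c_\lambda$ is a nonzero seminorm that satisfies the required identity. Its kernel is invariant under the $M_i$, so it is a norm.

By Minkowski's inequality, $(\E_i\nrm{M_i(\theta')x}^p)^{1/p}/\nrm x$ differs from $\rho_p(\theta)$ by at most $C|\theta'-\theta|$. Iterating shows that $\rho_p(\theta')$ does too.
\end{proof}

It follows that $\rho_\kappa(\theta_*)=1$. From now on $h(x):=\nrm{x}^\kappa$, where the norm is invariant for $p=\kappa$ at $\theta_*$. Thus $\E_ih(M_i(\theta_*)x)=h(x)$.

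\begin{lemma}\label{lem:random}
Under Assumption \ref{ass:edge}:
\begin{enumerate}
\item For every $\theta\in\Gamma$ near $\theta_*$, the $M_i(\theta)$ are irreducible. Every $x\ne0$ has an unbounded orbit under their products. Every $z$ has an unbounded orbit under compositions of the affine maps $\Psi_i(z):=M_i(\theta)z-\eta b_i(\theta)$.
\item $\rho_2(\theta_*)>1$.
\item There is a continuous function $V$, homogeneous of degree $\kappa/2$ and positive away from $0$, with $\E_iV(M_i(\theta_*)x)\le(1-c)V(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $|M_j(\theta_*)|>1$ for some $j$. Suppose not. The vectors whose length is preserved by every product $W$ then form a subspace, the intersection of the kernels of the matrices $I-W^\top W\succeq0$. This subspace is invariant. It is proper because some $M_i$ is not orthogonal, so it is $\{0\}$. By compactness there is $n$ with $\E|W_nx|^\kappa\le(1-c)|x|^\kappa$ for all $x$. This contradicts $\rho_\kappa(\theta_*)=1$.

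Irreducibility and $|M_j|>1$ persist near $\theta_*$. So does item 3 of Assumption \ref{ass:edge}, because a common solution must equal $-(\E_iH_i)^{-1}\E_ib_i$, which is continuous in $\theta$. Fix such a $\theta$, and let $e$ be an eigenvector of $M_j$ whose eigenvalue has modulus above one. By irreducibility and compactness, there is a finite set of products such that every $x$ has $|\ip{e}{Wx}|\ge c|x|$ for one of them. Following $W$ by powers of $M_j$, we get:
\begin{equation}\label{eq:double}
\text{for some $n_0$, every $x$ has a product $W$ of length $n_0$ with } h(Wx)\ge2h(x).
\end{equation}
So linear orbits are unbounded. For any $z$ there is $l$ with $\Psi_l(z)\ne z$. The images of $z$ and $\Psi_l(z)$ under a composition differ by the corresponding product applied to $z-\Psi_l(z)$. So affine orbits are unbounded too.

At $\theta_*$, the ratio $R:=h(W_{n_0}x)/h(x)$ has mean one. By \eqref{eq:double}, $\Pr(R\ge2)\ge c$ uniformly in $x$. Strict convexity and concavity give $\E R^{2/\kappa}\ge1+c$ and $\E R^{1/2}\le1-c$. The first bound proves item 2. The second proves item 3 with $V(x):=\sum_{n<n_0}\E\,h(W_nx)^{1/2}$.
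\end{proof}

\begin{lemma}[the stable side]\label{lem:quiet}
Let $\cC$ be a compact subset of the interior of $\cK$ on which $\rho_\kappa<1$. Suppose $\theta_0\in\cC$ and $|x_0|=o(1)$. Let $T$ be the first time at which $\theta_t\notin\cC$, capped at $\lfloor\tau_1/\eps\rfloor$. With probability $1-o(1)$ the iterates stay in the tube up to time $T$, and $S_{0,T+1}=o_P(1)$.
\end{lemma}

\begin{proof}
Fix $\vartheta\in\cC$. For $p>\kappa$ we have $\rho_p^p\le\rho_\kappa^\kappa\max_i|M_i|^{p-\kappa}$, so some $p\in(\kappa,2]$ has $\rho_p(\vartheta)<1$. Take the corresponding norm from Lemma \ref{lem:norm}. By \eqref{eq:x} and Minkowski's inequality, there is a ball around $\vartheta$ in the tube on which
\[
\big(\E[\nrm{x_{t+1}}^p\mid w_t]\big)^{1/p}\le(1-c)\nrm{x_t}+C\sigma .
\]
By convexity, $\E[\nrm{x_{t+1}}^p\mid w_t]\le(1-c)\nrm{x_t}^p+C\sigma^p$ there. If $T'$ is the exit time from the ball, capped at $\lceil a/\eps\rceil$, summation gives
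\begin{equation}\label{eq:quiet}
\E\sum_{t\le T'}|x_t|^p\le C\big(|x_0|^p+\sigma^p/\eps\big)=o(1),
\end{equation}
because $p>\kappa$. As $p\le2$, this gives $S_{0,T'+1}=o_P(1)$.

Cover $\cC$ by finitely many such balls. There is $c_1>0$ such that the $2c_1$-ball around any point of $\cC$ lies in one of them. Use the one that belongs to $\theta_0$, and choose $a$ so small that \eqref{eq:move} gives $|w_{T'}-\theta_0|\le c_1+o_P(1)$. Then with probability $1-o(1)$ there is no exit, and the block of $\lceil a/\eps\rceil$ steps ends with $x=o_P(1)$. Repeat the argument while $\theta\in\cC$. The number of blocks is bounded.
\end{proof}

\begin{lemma}[small oscillations near the edge]\label{lem:budget}
Suppose $w_0\in\cB_*$, and let $r>0$.
\begin{enumerate}
\item Let $T$ be the first time at which $|x_t|\ge r$ or $w_t\notin\cB_*$, capped at $\lfloor\tau_1/\eps\rfloor$. Then $\E S_{0,T}\le C(r^2+\sigma^2/\eps)$.
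\item Let $T$ be the first time at which $|x_t|\ge r$, $|x_t|<\sqrt\sigma$ or $w_t\notin\cB_*$. Then $\eps T=o_P(1)$ and $\Pr(|x_T|\ge r)\le C(|x_0|/r)^{\kappa/2}$.
\end{enumerate}
The constant $C$ does not depend on $r$.
\end{lemma}

\begin{proof}
Use the invariant norm for $p=2$ at $\theta_*$. Since $\rho_2(\theta_*)>1$ and $\cB_*$ is small, \eqref{eq:x} gives $(\E[\nrm{x_{t+1}}^2\mid w_t])^{1/2}\ge(1+2c)\nrm{x_t}-C\sigma$ on $\cB_*$. Therefore
\[
\E[\nrm{x_{t+1}}^2\mid w_t]\ge(1+c)\nrm{x_t}^2-C\sigma^2 .
\]
Summation gives $\E S_{0,T}\le C(\E|x_T|^2+\sigma^2/\eps)$. If $T>0$ then $|x_T|\le C(r+\sigma)$, and item 1 follows.

Now suppose $w_t\in\cB_*$ and $|x_t|\ge\sqrt\sigma$. Then $x_{t+1}$ differs from $M_{i_t}(\theta_*)x_t$ by a small multiple of $|x_t|$. By continuity and homogeneity, $\E[V(x_{t+1})\mid w_t]\le(1-c)V(x_t)$. Optional stopping bounds $\Pr(|x_T|\ge r)$ as claimed, and Markov's inequality gives $\Pr(T>t)\le C\sigma^{-\kappa/4}(1-c)^t$.
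\end{proof}

\begin{lemma}[the unstable side]\label{lem:ignite}
Let $\cC\subset\Gamma\cap\cB_*$ be compact with $\rho_\kappa>1$ on $\cC$, and let $a>0$. Consider the times before $\tau_1/\eps$ and before the first exit from the tube. With probability $1-o(1)$, these contain no interval $[s,t)$ of length at least $a/\eps$ on which $\theta\in\cC$ throughout and $S_{s,t}\le1$.
\end{lemma}

\begin{proof}
We first show that each $\vartheta\in\cC$ is the center of a ball $\cB$ whose exit time $T$ satisfies $\E T=o(1/\eps)$ from every starting point.

Use the invariant norm for exponent $\kappa$ at $\vartheta$. Since $\nrm{M_ix}\le C\nrm x$, for $p<\kappa$ close to $\kappa$ we have
\[
\E_i\nrm{M_i(\vartheta)x}^p\ge C^{p-\kappa}\rho_\kappa(\vartheta)^\kappa\nrm x^p\ge(1+2c)\nrm x^p .
\]
By \eqref{eq:x}, for a large constant $A$ and a small ball $\cB$, we get $\E[\nrm{x_{t+1}}^p\mid w_t]\ge(1+c)\nrm{x_t}^p$ whenever $w_t\in\cB$ and $\nrm{x_t}\ge A\sigma$. So $\max(\nrm{x_t},A\sigma)^p$, stopped at $T$, is a bounded submartingale. Its drift is at least $c(A\sigma)^p$ when $\nrm{x_t}\ge A\sigma$. Hence
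\begin{equation}\label{eq:above}
\E\,\#\{t<T:\nrm{x_t}\ge A\sigma\}\le C\sigma^{-p}.
\end{equation}

By Lemma \ref{lem:random} and compactness, there are finitely many compositions of the maps $\Psi_i$ at $\vartheta$ such that each $z$ with $\nrm z\le A$ is sent to norm above $2A$ by one of them. By \eqref{eq:x}, the variable $x_t/\sigma$ follows these finitely many compositions with error less than $A$, once $\cB$ and $\eps$ are small enough. So each stay in $\cB\cap\{\nrm x<A\sigma\}$ has bounded expected length. The number of stays exceeds the count in \eqref{eq:above} by at most one. Therefore $\E T\le C\sigma^{-p}=o(1/\eps)$.

Cover $\cC$ by finitely many such balls, so that the $3c_1$-ball around any point of $\cC$ lies in one of them. Divide time into blocks of $\lfloor a/(N\eps)\rfloor$ steps, where $N$ is a large constant. Consider a block that starts at a time $s$ with $\theta_s\in\cC$. With probability $1-o(1)$ it contains a time $t$ with $|w_t-\theta_s|\ge3c_1$. Then $|x_t|\ge c_1$ or $|\theta_t-\theta_s|\ge2c_1$. In the second case \eqref{eq:move} gives $S_{s,t}\ge c_1/C$ for large $N$. In both cases the block has energy at least some $c_2>0$ that does not depend on $N$.

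The number of blocks is bounded, so with probability $1-o(1)$ this holds for all such blocks. An interval of length $a/\eps$ contains at least $N-2$ blocks. Choose $N$ with $(N-2)c_2>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
The function $\rho_\kappa$ is an infimum of continuous functions, so $\{\rho_\kappa<1\}$ is open. Apply Lemma \ref{lem:quiet} to a compact neighborhood $\cC$ of $\bar\theta([0,\tau])$ in this set. By \eqref{eq:track}, $|w_t-\bar\theta(\eps t)|=o_P(1)$ up to and including the time at which $\theta_t$ leaves $\cC$. So with probability $1-o(1)$ that time exceeds $\tau/\eps$. This proves item 1, and shows that the energy up to time $\tau/\eps$ is $o_P(1)$.

For item 2, choose $\tau_-<\tau_*<\tau'<\tau_+\le\tau$ with $\bar\theta([\tau_-,\tau_+])\subset\cB_*$. By Lemmas \ref{lem:norm} and \ref{lem:random}, $\rho_\kappa$ is continuous on $\Gamma\cap\cB_*$. So $\bar\theta([\tau',\tau_+])$ has a compact neighborhood $\cC\subset\Gamma\cap\cB_*$ on which $\rho_\kappa>1$. Let $T$ be the first time after $\tau_-/\eps$ at which $|x_t|\ge r$ or $w_t\notin\cB_*$, capped at $\lfloor\tau_+/\eps\rfloor$.

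Fix a small $c_0\in(0,1)$. By the first paragraph and Lemma \ref{lem:budget}, $S_{0,T}\le c_0$ except with probability $Cr^2/c_0+o(1)$. Suppose that $S_{0,T}\le c_0$ and $|x_T|<r$. If $c_0$ and $r$ are small, \eqref{eq:track} shows, outside an event of probability $o(1)$, that $w_T\in\cB_*$. Then $T=\lfloor\tau_+/\eps\rfloor$, and \eqref{eq:track} also gives $\theta_t\in\cC$ for $\tau'/\eps\le t<T$. By Lemma \ref{lem:ignite} this has probability $o(1)$. Hence $r\le|x_T|\le Cr$ with probability at least $1-Cr^2-o(1)$, and then $F(w_T)\ge cr^2$. This proves item 2 for small $a$, and enlarging $C$ covers all $a$.

Finally, $\rho_2>1$ near $\theta_*$ by continuity. The inequality for $V$ in Lemma \ref{lem:random} also persists near $\theta_*$ with a smaller $c$, so $\E|W_n|^{\kappa/2}$ decays geometrically there. Jensen's inequality gives item 3.
\end{proof}

\subsection{Convergence to the jump process}

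In this subsection Assumptions \ref{ass:edge} and \ref{ass:jump} hold, and $M_i=M_i(\theta_*)$. We use two published results.

\begin{fact}[\cite{Kesten73,Goldie91} for $m=1$; \cite{GLP16} for $m\ge2$]\label{fact:kesten}
Let $(M,B)$ be a random pair of a matrix and a vector. Suppose that $M$ takes finitely many values, which satisfy item 2 of Assumption \ref{ass:jump}, that its Lyapunov exponent is negative, and that $\rho_\kappa=1$. Suppose that $B$ has finite moments of all orders, and that no $z$ satisfies $Mz+B=z$ almost surely. Let $Y$ have the stationary law of the recursion $Y\mapsto MY+B$. Then for each $x\ne0$, the quantity $t^\kappa\Pr(|\ip xY|>t)$ has a finite positive limit as $t\to\infty$.
\end{fact}

\begin{fact}[{\cite[Chapters III and VIII]{Bertoin96}}]\label{fact:passage}
Let $X$ be a real strictly $\alpha$-stable L\'evy process, $\alpha<1$, whose L\'evy measure charges $(0,\infty)$. Then $\beta:=\alpha\Pr(X_1>0)$ is positive, and the ascending ladder height process is a $\beta$-stable subordinator. Consequently, for each $s>0$, the first passage time $\ell(s)$ above $s$ is almost surely finite and satisfies $\sup_{\ell<\ell(s)}X_\ell<s<X_{\ell(s)}$. The ratio $(X_{\ell(s)}-s)/s$ has density $\pi^{-1}\sin(\pi\beta)z^{-\beta}(1+z)^{-1}$ on $z>0$.
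\end{fact}

To work with Laplace transforms, we replace $D$ by a nonnegative vector. Let $q_i(x)$ be the vector whose first entry is $|x|^2$ and whose other entries are the coordinates of $\Phi_i(x)$, each increased by $C|x|^2$. For large $C$ every entry is a positive definite quadratic form. Put
\[
Q(x):=\sum_{t\ge0}q_{i_t}(y_t),\qquad\varphi_\lambda(x):=1-\E e^{-\ip\lambda{Q(x)}},
\]
where $\lambda\ne0$ has nonnegative entries. Then $D(x)$ is the image of $Q(x)$ under a fixed linear map.

\begin{lemma}\label{lem:stable}
There is a positive function $\psi$, homogeneous of degree $\kappa/2$, such that for each $\lambda$,
\begin{equation}\label{eq:laplace}
\varphi_\lambda(x)/h(x)\to\psi(\lambda)\qquad\text{as }x\to0 .
\end{equation}
Moreover, $\Pr(\ip\nu{D(x)}>1)\ge c\,h(x)$ for $|x|<1$.
\end{lemma}

\begin{proof}
Choose symmetric positive definite matrices $R_i$ with $|R_ix|^2=2\ip\lambda{q_i(x)}$. Let $G_t$ be independent standard Gaussian vectors, and put
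\[
Y:=\sum_{t\ge0}M_{i_0}\cdots M_{i_{t-1}}R_{i_t}G_t .
\]
This has the stationary law for the pair $(M_i,R_iG)$, to which Fact \ref{fact:kesten} applies. The $M_i$ are symmetric, so $\ip xY=\sum_t\ip{R_{i_t}y_t}{G_t}$. Given the mini-batches, this is centered Gaussian with variance $2\ip\lambda{Q(x)}$. Hence
\[
\varphi_\lambda(x)=\E\big(1-\cos\ip xY\big)=\tfrac12\E\big|1-e^{\sqrt{-1}\,\ip xY}\big|^2 .
\]

For $0<\kappa<2$, a tail asymptotic to a positive multiple of $t^{-\kappa}$ implies that $r^{-\kappa}\varphi_\lambda(rx)$ has a positive limit $h_\lambda(x)$ as $r\to0$ \cite[Chapter XVII]{Feller71}. The last display shows that $\sqrt{\varphi_\lambda}$ is even and subadditive. Splitting a vector into coordinates gives $\varphi_\lambda(x)\le C|x|^\kappa$, and so
\[
\big|\sqrt{\varphi_\lambda(x)}-\sqrt{\varphi_\lambda(x')}\big|\le C|x-x'|^{\kappa/2}.
\]
The convergence is therefore uniform on the unit sphere, and $h_\lambda$ is continuous, even and homogeneous of degree $\kappa$. Conditioning on the first mini-batch gives $\varphi_\lambda(x)=\E_i\varphi_\lambda(M_ix)+O(|x|^2)$. As $\kappa<2$, it follows that $h_\lambda(x)=\E_ih_\lambda(M_ix)$.

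We claim that $h_\lambda/h$ is constant. This is clear for $m=1$. For $m\ge2$ it is a continuous function on projective space, and its value at $x$ is the average of its values at the points $M_ix$ with the positive weights $p_ih(M_ix)/h(x)$. So its set of maximizers is closed and invariant. Let $W$ be a proximal product. By irreducibility, this set contains a direction outside the $W$-invariant hyperplane complementary to the dominant eigenvector. Applying powers of $W$ shows that it contains the dominant eigenvector. The same holds for the set of minimizers, which proves the claim. Call the constant $\psi(\lambda)$. Its homogeneity follows from $\varphi_{a\lambda}(x)=\varphi_\lambda(\sqrt a\,x)$.

For the last assertion, let $T$ be the first time with $|y_t|\ge1$. The martingale $h(y_{t\wedge T})$ is bounded and $y_t\to0$, so $\Pr(T<\infty)\ge c\,h(x)$. The calculation in Lemma \ref{lem:budget}, applied to the linear walk, gives for every $N$
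\[
\E\sum_{t<T\wedge N}|y_t|^2\le C\,\E|y_{T\wedge N}|^2\le C\,\E h(y_{T\wedge N})=C\,h(x).
\]
By Markov's inequality there is a constant $A$ such that, with probability at least $c\,h(x)/2$, we have $T<\infty$ and the terms before $T$ contribute at least $-A$ to $\ip\nu{D(x)}$.

The function $y\mapsto\Pr(\ip\nu{D(y)}>A+1)$ is lower semicontinuous, since $\ip\nu{D(\cdot)}$ is a random quadratic form. It is positive on the unit sphere by Assumption \ref{ass:jump}. By compactness and homogeneity it is bounded below on $\{|y|\ge1\}$. The strong Markov property at $T$ finishes the proof.
\end{proof}

By \eqref{eq:laplace}, the sum of $\lfloor1/h(x)\rfloor$ independent copies of $Q(x)$ has a Laplace transform that converges to $e^{-\psi(\lambda)}$ as $x\to0$. Monotonicity and homogeneity give $\psi(\lambda)\to0$ as $\lambda\to0$. So $\psi$ is the Laplace exponent of a strictly $(\kappa/2)$-stable process with nondecreasing coordinates. Let $Z$ be its image under the linear map that takes $Q$ to $D$, and let $X:=\ip\nu Z$. Normalize $h$ so that $h(v)=1$. Then $Z$ is the process in Theorem \ref{thm:jump}.

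By the convergence criterion for triangular arrays \cite[Chapter 15]{Kallenberg02}, the last assertion of Lemma \ref{lem:stable} shows that the L\'evy measure of $X$ charges $[1,\infty)$. Thus Fact \ref{fact:passage} applies to $X$.

In SGD the starting point of a catapult depends on the past. The next lemma shows that this does not affect the limit.

\begin{lemma}\label{lem:sums}
Fix $C_0$, and let $(\cG_j)$ be a filtration. Suppose that $z_j$ is $\cG_{j-1}$-measurable with $r\le|z_j|\le C_0r$. Suppose that $Q_j$ is $\cG_j$-measurable and has the law of $Q(z_j)$ given $\cG_{j-1}$. Let $D_j$ be the corresponding displacement, and let $N(\ell):=\max\{j:h(z_1)+\dots+h(z_j)\le\ell\}$. As $r\to0$, the process $\sum_{j\le N(\ell)}D_j$ converges in law to $Z$ in the Skorokhod $J_1$ topology, uniformly over all such sequences.
\end{lemma}

\begin{proof}
Each $N(\ell)$ is a bounded stopping time, and $\prod_{l\le j}e^{-\ip\lambda{Q_l}}/(1-\varphi_\lambda(z_l))$ is a martingale. Let $\Lambda$ be a bounded stopping time for the filtration $(\cG_{N(\ell)})_\ell$, and let $a>0$. By \eqref{eq:laplace}, the product of $1-\varphi_\lambda(z_j)$ over $N(\Lambda)<j\le N(\Lambda+a)$ equals $e^{-a\psi(\lambda)}$ up to an error with a deterministic bound that vanishes as $r\to0$. By optional stopping,
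\[
\E\Big[\exp\Big(-\sum_{N(\Lambda)<j\le N(\Lambda+a)}\ip\lambda{Q_j}\Big)\ \Big|\ \cG_{N(\Lambda)}\Big]\to e^{-a\psi(\lambda)},
\]
uniformly in $\Lambda$, in bounded $a$ and in the sequence. Deterministic $\Lambda$ gives convergence of the finite-dimensional laws of $\sum_{j\le N(\ell)}Q_j$. General $\Lambda$ and $a\to0$ give Aldous's tightness criterion \cite[Chapter 16]{Kallenberg02}. Now apply the linear map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
We have constructed $Z$. Since $\ip\nu{\Theta(s)}=X_{\ell(s)}-s$, Fact \ref{fact:passage} gives $\pi_+>0$ and item 2. In particular $\Theta(1)$ has no atoms, so for some $c>0$ every ball of radius $2c$ has probability at most $1/4$. Item 3 therefore follows from item 1, which we now prove.

Fix a finite set $\cS\subset(0,\infty)$ of times and a tolerance $\iota>0$. By Fact \ref{fact:passage} there are $L<\infty$ and $\gamma\in(0,1)$ such that, with probability at least $1-\iota$, every $s\in\cS$ satisfies
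\begin{equation}\label{eq:clear}
\ell(s)<L,\qquad\sup_{\ell<\ell(s)}X_\ell<s-5\gamma,\qquad X_{\ell(s)}>s+5\gamma .
\end{equation}
We use an auxiliary parameter $r>0$. A quantity is \emph{negligible} if it tends to zero in probability when $\eps\to0$, then $\delta\to0$, then $r\to0$. We discard events of negligible probability. The rescaled variables are
\[
\hat\theta_t:=\frac{\theta_t-\theta_*}{\delta},\qquad\hat x_t:=\frac{x_t}{\sqrt\delta},\qquad s_t:=\frac{\eps t-\tau_*}{\delta}.
\]
Start at $t_0:=\lfloor(\tau_*-\delta)/\eps\rfloor$. By Theorem \ref{thm:edge}, $\hat\theta_{t_0}=-u_*+O(\delta)+o_P(1)$ and $x_{t_0}=o_P(1)$. Let $T$ be the first time $t\ge t_0$ at which $w_t\notin\cB_*$ or $s_t\ge\max\cS+1$.

\emph{Step 1: bursts and gaps.} Since $\sum_t|W_t|^2<\infty$ almost surely, we may choose $n=n(r)$ with
\begin{equation}\label{eq:n}
\Pr\Big(\sum_{t\ge n}|W_t|^2>r^8\Big)\le r^2 .
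\end{equation}
Let $a_1$ be the first $t\ge t_0$ with $|\hat x_t|\ge r$, and let $a_{j+1}$ be the first such $t\ge a_j+n$. \emph{Burst} $j$ consists of the $n$ steps starting at $a_j$. \emph{Gap} $j$ runs from $a_j+n$ to $a_{j+1}\wedge T$, and gap $0$ starts at $t_0$.

Put $z_j:=\hat x_{a_j}$. By \eqref{eq:x}, if the preceding gap has positive length, then $|z_j|\le C_0r$ for a fixed $C_0$ and small $\eps$. Define $Q_j$ and $D_j$ from the linear walk that starts at $z_j$, uses the $n$ mini-batches of burst $j$, and continues with fresh independent ones. From the first $j$ with $a_j\ge T$ or $|z_j|>C_0r$ onwards, use $z_j:=rv$ and only fresh mini-batches instead. By the strong Markov property, Lemma \ref{lem:sums} applies to this sequence.

We have $N(L)\le K:=\lceil CLr^{-\kappa}\rceil$. Put $J_j:=\sum_{l\le j}\ip\nu{D_l}$, and let $j(s)$ be the first $j$ with $J_j>s$. The first passage functionals are $J_1$-continuous at paths that satisfy the strict inequalities of Fact \ref{fact:passage}. So as $r\to0$, uniformly in $\eps$ and $\delta$,
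\begin{equation}\label{eq:limit}
\Big(\sum_{l\le j(s)}D_l\Big)_{s\in\cS}\ \Longrightarrow\ \big(Z_{\ell(s)}\big)_{s\in\cS}.
\end{equation}
Moreover, by \eqref{eq:clear}, for small $r$ and with probability at least $1-2\iota$, every $s\in\cS$ satisfies
\begin{equation}\label{eq:clear2}
j(s)\le K,\qquad\max_{0\le j<j(s)}J_j<s-4\gamma,\qquad J_{j(s)}>s+4\gamma .
\end{equation}
It remains to show that on this event $\delta^{-1}(\bar w(\tau_*+\delta s)-\theta_*)$ differs negligibly from $su_*+\sum_{l\le j(s)}D_l$.

\emph{Step 2: the position during a gap.} Consider the run up to the end of gap $K$, or up to $T$ or the first start with $|z_j|>C_0r$ if one of these comes earlier. Apply item 1 of Lemma \ref{lem:budget} with radius $r\sqrt\delta$ to each gap. The expected sum of $|\hat x_t|^2$ over all steps taken in these gaps is at most
\[
C(K+1)r^2+o(1)=O(Lr^{2-\kappa})+o(1).
\]
This is negligible because $\kappa<2$. In particular we may assume that the sum is at most one.

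During a burst, $|\hat x_t|$ is bounded by a constant that depends only on $r$. By \eqref{eq:move}, there is then $\bar R$, independent of $\delta$ and $\eps$, such that $|\hat\theta_t|,|\hat x_t|\le\bar R$ throughout. So for small $\delta$ the run does not leave $\cB_*$.

By \eqref{eq:x}, during each burst $\hat x_t$ follows the linear walk with an error that vanishes as $\eps\to0$ and $\delta\to0$ for fixed $r$. By \eqref{eq:n}, except with probability $Kr^2$, the discarded tail of each $D_j$ is $O(r^{10})$ and each burst ends with
\begin{equation}\label{eq:end}
|\hat x_{a_j+n}|\le2C_0r^5<r .
\end{equation}
Thus no burst follows another immediately, and no start has $|z_j|>C_0r$. Now \eqref{eq:theta} gives, for all $j\le K$ and all times $t$ in gap $j$, endpoints included,
\begin{equation}\label{eq:position}
\hat\theta_t=s_tu_*+\sum_{l\le j}D_l+\text{negligible},\qquad
\ip\nu{\hat\theta_t}=J_j-s_t+\text{negligible},
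\end{equation}
uniformly in $t$ and $j$.

\emph{Step 3: the timing of the bursts.} Define the compact sets
\[
\cC_\pm:=\{\theta\in\Gamma:\ |\theta-\theta_*|\le\bar R\delta,\ \pm\ip\nu{\theta-\theta_*}\ge\gamma\delta\}.
\]
By Assumption \ref{ass:jump}, for small $\delta$ we have $\rho_\kappa<1$ on $\cC_+$ and $\rho_\kappa>1$ on $\cC_-$. These sets stay fixed as $\eps\to0$. Fix $s\in\cS$ and assume \eqref{eq:clear2}.

Suppose that burst $j(s)$ has not started by rescaled time $s-\gamma$. By \eqref{eq:clear2} and \eqref{eq:position}, $\theta_t\in\cC_-$ at all gap times with $s_t\in[s-2\gamma,s-\gamma]$. The bursts take at most $Kn$ steps in total. So some gap contains an interval of at least $\gamma\delta/(2(K+1)\eps)$ steps on which $\theta\in\cC_-$, and its energy is at most $\delta\le1$. By Lemma \ref{lem:ignite} this has probability $o(1)$. Hence burst $j(s)$ is over by rescaled time $s-\gamma+o(1)$.

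Next consider gaps $1,\dots,K$. By \eqref{eq:end} and item 2 of Lemma \ref{lem:budget}, in each of them $|x_t|$ falls below $\sqrt\sigma$ within $o(1/\eps)$ steps and before another burst starts, unless the time horizon comes first. The total failure probability is $O(Kr^{2\kappa})+o(1)$, which is negligible. From then on, Lemma \ref{lem:quiet} gives $x_t=o_P(1)$ for as long as $\theta_t\in\cC_+$, so no burst starts during that period.

In gap $j(s)$, \eqref{eq:clear2} and \eqref{eq:position} give $\theta_t\in\cC_+$ whenever $s_t\le s+\gamma$. So this gap covers all rescaled times in $[s-\gamma/2,s+\gamma]$, and $x_t/\delta$ is uniformly negligible on that interval. For small $\eps$ the interval contains the averaging window. By \eqref{eq:position},
\[
\delta^{-1}\big(\bar w(\tau_*+\delta s)-\theta_*\big)=su_*+\sum_{l\le j(s)}D_l+\text{negligible}.
\]
Since $\iota$ was arbitrary, this and \eqref{eq:limit} prove item 1.
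\end{proof}

\subsection{Proof of Lemma \ref{lem:verify}}

\begin{proof}
(a) The normal space is spanned by the vectors $v_j:=\nabla e_j(\theta_*)$, and $\nabla^2F_S(\theta_*)=k^{-1}\sum_{j\in S}v_jv_j^\top$. The indicator vectors of the $k$-subsets span $\R^m$ when $1\le k<m$. So a subspace invariant under all the $M_S$ is invariant under each $v_jv_j^\top$. Each $v_j$ then lies in the subspace or is orthogonal to it. Connectedness forces the same alternative for all $j$, which proves irreducibility.

If item 3 of Assumption \ref{ass:edge} fails, the normal component of $\nabla g(\theta_*)$ lies in $\mathrm{span}\{v_j:j\in S\}$ for every $S$. By linear independence it is zero.

(b) Suppose $\ip\nu{\Phi_j(\cdot)}$ is nonzero. By irreducibility and compactness, every $y$ has a product $W$ with $\ip\nu{\Phi_j(Wy)}\ge c|y|^2$. By Lemma \ref{lem:random}, the walk from any $x\ne0$ reaches arbitrarily large $y$ with positive probability. So one term of $\ip\nu{D(x)}$ exceeds any given bound with positive probability, and the other terms are nonnegative.
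\end{proof}

\section{A Worked Example}\label{sec:example}

Consider a mini-batch version of the cubic model of \cite{Damian23}. Let $w=(x,y)$, $\eta=\kappa=1$ and $f_i=0$. For $y>1$ let
\[
F_i(x,y)=\tfrac12a_i\,y\,x^2,\qquad g(x,y)=-x-y,
\]
where $a_i$ equals $3/4$ or $5/4$ with equal probability. The valley is $\{x=0,\ y>1\}$, the full-batch sharpness is $y$, and we take the gradient flow $y=3/2+\tau$.

Here $M_i=1-a_iy$. Mean-square stability is lost at $y=32/17$ and almost-sure stability at $y=32/15$. Along the flow $\rho_1=y-1$, so the edge is at $y=2$ and $\tau_*=1/2$. At the edge the multipliers are $-1/2$ and $-3/2$, and the logarithms of their moduli are rationally independent. Also $b_i=-1$, $\nu=(0,-1)$ and $\ip\nu{\Phi_i(x)}=a_ix^2/2$. So both assumptions hold, with $\pi_+=1$ and $\beta=1/2$.

The central flow of gradient descent rests at $y=2$ after time $\tau_*$. For SGD at time $\tau_*+\delta$, the ratio $(2-y)/\delta$ has the limiting density $1/(\pi\sqrt z\,(1+z))$. The closed range of a $1/2$-stable subordinator has the law of the zero set of Brownian motion. So the limiting margin at time $s$ is distributed as the time from $s$ until the next Brownian zero.

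\section{Discussion}

At a fixed batch size, and under our nondegeneracy assumptions, SGD in a sharp valley has no central flow. Its edge is set by a moment of order $\kappa<2$, which depends on the size of the forcing relative to the drift. The energy of a catapult then has tail index $\kappa/2<1$, so the averaging behind the central flow has no law of large numbers to rely on.

Our description of the replacement is local. A limit on a whole interval after $\tau_*$ would involve catapults that leave every small neighborhood of the valley, and their law depends on the global shape of the loss. We have not constructed that process. We also give no rates, and our constants deteriorate as the mini-batches become alike. Batch sizes that grow with $1/\eps$, the boundary case $\kappa=2$, and momentum are not covered by our results.

\end{document}
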